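# A Note on the Maximum Zero-Error Flow Through a Network

Claude

*Autonomous unpublished manuscript*

*Summary*—A network of independent noisy channels conveys information between two terminals, with vanishing error, at any rate below the value of a minimum cut-set. We ask what happens when no error at all is tolerated. The main result is that no algorithm can decide whether the zero-error capacity equals the minimum cut-set value. This holds for acyclic networks built from noiseless binary channels and copies of one channel with four input letters. The proof encodes limits of entropy functions in such networks and applies a theorem of Yashfe. We also show that a cut-set formula is exact when the ends of each noisy branch can exchange error-free signals. Finally, among acyclic graphs with no superfluous parts, only chains of parallel branches admit a cut-set bound that is correct within a constant factor for all choices of channels.

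THE network of Fig. 1 is to carry a message from $s$ to $t$. A number on a straight arrow denotes that many noiseless binary branches in parallel. The wavy arrow denotes $k$ copies of the *pair channel*, whose input is one of four letters and whose output is an unordered pair of distinct letters containing the input. If the three possible pairs are equally likely, its ordinary capacity is one bit. Its zero-error capacity is zero, since any two input words can produce the same output.

```
          k pair channels           3k
      s ~~~~~~~~~~~~~~~~~~> a -------------> t
      |                     |                ^
      |                     | 1              |
      |        k+1          v        1       |
      +-------------------> b ---------------+
```
Fig. 1

In general, a network is a finite directed graph with a finite memoryless channel on each branch. The channels are independent, so every combination of individually possible outputs can occur. A *code of length $N$* uses each branch $N$ times, in an order fixed in advance. Each letter sent is a function of what its sender has so far received and, at $s$, of the message. In an acyclic network we may assume that a node receives everything before it sends. The code has *zero error* if $t$ always identifies the message. The *zero-error capacity* $C_0$ is the supremum of $N^{-1}\log(\text{number of messages})$ over such codes. Logarithms are to base two.

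To give a branch a value, put nonnegative weights on its output letters so that the possible outputs of each input weigh at least 1. Let $\rho$ be the least total weight. Shannon¹ showed that $\log\rho$ is the zero-error capacity with feedback, provided the zero-error capacity is positive. Both the pair channel and the noiseless binary channel have $\rho=2$.

Divide the nodes into a left part containing $s$ and a right part containing $t$. The branches between the parts form a *cut-set*. Its *value* is the sum of $\log\rho$ over its *forward* branches, those directed from left to right. Let $V$ be the minimum value of a cut-set.

In Fig. 1, $V=k+1$, with left part $\{s,b\}$. If the backward branch $a\to b$ is deleted, $V$ is unchanged, but $C_0=1$, because two messages giving the same word on $b\to t$ can be confused. With that branch present we shall see that $C_0=k+1$.

**Theorem 1:** *No algorithm decides, for a given network, whether $C_0=V$. This remains true for acyclic networks in which every branch is noiseless and binary, except for two bundles of parallel pair channels.*

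In these networks $V$ is the maximum number of branch-disjoint paths from $s$ to $t$, and it is also the capacity with vanishing error. The difficulty disappears if every noisy branch has a return path.

**Theorem 2:** *In every network $C_0\le V$. Equality holds if each end of every noisy branch can reach the other end along a directed path of branches of positive zero-error capacity.*

One might hope that a better valuation of cut-sets would at least approximate $C_0$. Shrink each side of a cut-set to a single node, keep the branches between them in both directions, and take the zero-error capacity of this two-node network. Let $V^*$ be the minimum over cut-sets. Shrinking cannot hurt, so $C_0\le V^*$. No valid upper bound that looks only at the branches of one cut-set can be smaller, since it must hold for the two-node network.

**Theorem 3:** *Fix an acyclic graph in which every node and branch lies on a path from $s$ to $t$. If every node lies on every such path, then $C_0=V^*$ for every choice of channels. Otherwise, for every $\varepsilon>0$, some choice of finite channels gives $V^*>0$ and $C_0\le\varepsilon V^*$.*

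Thus the best cut-set bound can be wrong by an arbitrarily large factor on three nodes.

Elias, Feinstein and Shannon² applied the max-flow min-cut theorem to information by allowing each node to recode. For vanishing error, a noisy branch may indeed be replaced by a noiseless one of the same capacity.³ For zero error this fails already for two parallel branches, as shown by Haemers and by Alon,⁴ but their examples are consistent with $C_0=V^*$. Wullschleger⁵ studied which kinds of zero-error communication a network makes possible in principle, and Chen and Devroye⁶ studied zero-error relaying with one relay.

For an adversary who chooses which branches to corrupt, backward branches are known to matter,⁷ and the two-terminal problem is as hard as network coding with many terminals.⁸ There the errors on different branches are linked by the adversary's budget, whereas here they are independent. Li⁹ proved that exact solvability of network coding with many terminals is undecidable. We know of no earlier undecidability result for the capacity between two terminals of a network of independent memoryless channels.

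The main new step is Lemma 2. Lemmas 3 and 4 adapt known network coding constructions, and Theorem 2 combines classical ideas. The sources are named as they are used.

We begin with the inequality $C_0\le V$. Fix a cut-set and a zero-error code. On every branch other than the forward branches, fix one possible output for each input letter. The sequence of forward outputs then determines everything received in the right part, so different messages have disjoint sets of possible sequences.

Give a sequence the product of the optimal weights of its letters. The sequences possible for one message weigh at least 1 in total, as one sees by summing over the last letter, then over the one before, and so on. All sequences together weigh $\prod\rho^N$, the product being over the forward branches. This bounds the number of messages and proves the inequality.

For the opposite direction we use Elias's list codes¹⁰ with a two-message exchange of the kind studied by Orlitsky.¹¹

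**Lemma 1:** *Every channel has a code of length $N$ with $\lfloor\rho^N\rfloor$ messages such that the receiver can always identify the message by asking one question of anyone who knows it. The question and the answer each take $O(\log N)$ bits.*

*Proof:* By linear programming duality, there is an input distribution under which each output letter is compatible with the input with probability at most $1/\rho$. Draw all letters of all code words independently from it. If there are $r$ output letters, the probability that some output word is compatible with $L$ or more messages is at most $r^N/L!$. This is less than 1 for some $L=O(N)$, so there is a code in which every output leaves fewer than $L$ candidates.

Number the messages consecutively. The product of the differences between distinct candidates has $O(N^3)$ binary digits, so one of the first $O(N^3)$ primes does not divide it. The receiver names the first such prime, and the answer is the residue of the message modulo that prime. ∎

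In Fig. 1, node $a$ puts the question to $b$ and passes its channel output to $t$. Node $b$ sends $t$ the answer together with $N-O(\log N)$ further message bits. Hence $C_0=k+1$.

Under the hypothesis of Theorem 2, every question and answer can be carried at a cost of $O(\log N)$ extra uses of each branch. Each branch then conveys $\lfloor N\log\rho\rfloor$ bits without error. Routing bits along an integral maximum flow without cycles² gives rates tending to $V$. This proves Theorem 2.

To prove Theorem 1 we pass to a problem with several inputs and outputs. A *delivery problem* $\mathcal P$ consists of an acyclic network of noiseless binary branches with distinct input nodes $a_1,\dots,a_m$ and output nodes $b_1,\dots,b_m$. No branch enters an input node or leaves an output node. At length $N$, node $a_i$ holds a message $W_i$ of $k_iN$ bits, which is wanted at $b_i$. The rates $k_i$ are nonnegative integers with sum $K$. We write $U_i$ for everything that $b_i$ receives.

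A code has *loss* $\delta$ if exactly $2^{(K-\delta)N}$ message tuples are decoded correctly at all outputs. Let $d(\mathcal P)$ be the infimum of the loss over all lengths and codes.

From now on, entropies of variables belonging to a code are divided by $N$. For any encoding functions and any joint distribution of the messages,

$$d(\mathcal P)\le K-H(W_1,\dots,W_m)+\sum_i H(W_i\mid U_i).\tag{1}$$

To see this, choose the decoded value for each $i$ and each value of $U_i$ independently from the conditional law of $W_i$. The expected number of correctly decoded tuples is at least

$$\mathbf E\left[\frac{\prod_i p(W_i\mid U_i)}{p(W_1,\dots,W_m)}\right],$$

and Jensen's inequality gives (1).

We now form a two-terminal *augmented network*. Add terminals $s,t$ and, for each $i$, four nodes $r_i,p_i,q_i,w_i$ with the following branches. The index $i$ is omitted.

| From | To | Branches | Word received |
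|---|---|---|---|
| $s$ | $a$ | $k$ binary | $W$ |
| $s$ | $p$ | 1 binary | $P$ |
| $s$ | $b$ | 1 binary | $Q$ |
| $a$ | $r$ | $k$ pair channels | $Y$ |
| $r$ | $w$ | $3k$ binary | |
| $r$ | $p$ | 1 binary | |
| $p$ | $q$ | 1 binary | $J$ |
| $q$ | $b$ | 1 binary | |
| $q$ | $t$ | 1 binary | |
| $b$ | $w$ | 1 binary | $T$ |
| $w$ | $t$ | $k+1$ binary | $Z$ |

The result is acyclic. It has $V=K+2m$, since that many branches leave $s$, and the routes $s\,a\,r\,w\,t$, $s\,p\,q\,t$ and $s\,b\,w\,t$ supply that many disjoint paths.

The idea is that $W$ can cross the noisy bundle only if $b$ can answer a question about it. The words $P$ and $Q$ fill the question and answer branches, leaving no room on them for anything else at a positive rate.

**Lemma 2:** *For the augmented network of $\mathcal P$,*

$$\frac{d(\mathcal P)}{6m+1}\le V-C_0\le d(\mathcal P).$$

*Proof:* Take a code for $\mathcal P$ with loss $\delta$. Repeating it makes $N$ as large as we like without changing the loss. Let $s$ send only correctly decoded tuples, so that each $b_i$ knows $W_i$.

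Node $a$ sends $W$ by the code of Lemma 1, and $r$ passes $Y$ to $w$, which is possible because $6^k\le 2^{3k}$. The question travels along $r\,p\,q\,b$, and the answer goes from $b$ to $w$. Thus $w$ learns $W$ and forwards it. There remains room for $N-O(\log N)$ bits on each of the routes $s\,p\,q\,t$ and $s\,b\,w\,t$. Hence $C_0\ge V-\delta$.

Conversely, take a zero-error code for the augmented network with $2^{(V-\delta)N}$ messages, and let the message $M$ be uniform. Keep the name $U_i$ for what $b_i$ receives from the original network. It is a function of $W_1,\dots,W_m$ and is unaffected by noise. The words leaving $s$ determine $M$, so

$$H(W_1,\dots,W_m)\ge K-\delta.$$

By (1), it suffices to prove that $H(W_i\mid U_i)\le6\delta$ for each $i$.

Put $E_i=(J_i,Z_i)$. Let $F_i(W_i,P_i,U_i,Q_i)$ be the set of values that $E_i$ takes as $Y_i$ ranges over the outputs possible for $W_i$. The tuple $(E_1,\dots,E_m)$ has $VN$ bits and determines everything that $t$ receives. Since the channels are independent, the products $F_1\times\dots\times F_m$ belonging to different messages are disjoint. Their average size is therefore at most $2^{\delta N}$.

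Fix $i$ and drop the index. By concavity,

$$\frac1N\,\mathbf E\log|F(W,P,U,Q)|\le\delta.\tag{2}$$

The code must work for every possible noise, so we are free to choose the noise. On the other bundles, fix one output for each input word. On this bundle, let $W'$ be drawn from the conditional law of $W$ given $(P,U,Q)$, conditionally independently of $M$. Let $Y$ be an output possible for both $W$ and $W'$. The pair channel always has one. We prove four inequalities for the resulting $E$.

First, $E$ and the other $E_j$ determine $M$. The latter have $(V-k-2)N$ bits in all, so

$$H(E)\ge k+2-\delta.\tag{3}$$

Second, let $O$ consist of all the words leaving $s$ except $P$ and $Q$. It has $(V-2)N$ bits, and it determines $W$, $U$ and the other $E_j$. Hence $(E,O)$ determines $M$, and

$$H(E\mid W,U)\ge H(E\mid O)\ge 2-\delta.\tag{4}$$

Third, $E$ lies in both $F(W,P,U,Q)$ and $F(W',P,U,Q)$, and the two argument tuples have the same law. By (2), both $H(E\mid W,P,U,Q)$ and $H(E\mid W',P,U,Q)$ are at most $\delta$. Moreover,

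$$I(E;W\mid P,U,Q)\le I(W';W\mid P,U,Q)+H(E\mid W',P,U,Q)\le\delta.$$

Thus $H(E\mid P,U,Q)\le2\delta$, and

$$H(E\mid U)\le2+2\delta.\tag{5}$$

Fourth, draw $(U'',Q'')$ from the conditional law of $(U,Q)$ given $(W,P,J,T)$, conditionally independently of everything else. Since $T$ is a function of $(U,Q,J)$, node $b$ would send the same $T$ on receiving $(U'',Q'')$ instead of $(U,Q)$. With the same $Y$, the words $J$ and $Z$ would also be unchanged. So $E\in F(W,P,U'',Q'')$. This argument tuple again has the law appearing in (2), whence

$$H(E\mid W,P,J,T)=H(E\mid W,P,J,T,U'',Q'')\le\delta.$$

The set of possible values of $J$ depends only on $(W,P)$, and it is a projection of $F(W,P,U,Q)$. Therefore $H(J\mid W,P)\le\delta$, and

$$H(E\mid W)\le H(P)+H(J\mid W,P)+H(T)+\delta\le2+2\delta.\tag{6}$$

Combining (3)–(6),

$$\begin{aligned}I(W;U)&\ge I(W;U)-I(W;U\mid E)\\&=H(E)-H(E\mid U)-H(E\mid W)+H(E\mid W,U)\ \ge\ k-6\delta.\end{aligned}$$

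Since $H(W)\le k$, we obtain $H(W\mid U)\le6\delta$. ∎

The augmented network has one noisy bundle for each message. We next reduce the number of messages to two, using the construction of Kamath, Anantharam, Tse and Wang.¹²

It is convenient to describe a delivery problem by its signals. A *signal of rate $k$ computed from* certain messages or earlier signals is realized by a node that receives copies of them and is joined by $k$ binary branches to a second node, which distributes the result. A message is *wanted from* certain signals and messages if its output node receives copies of just those. A signal of rate zero is constant.

**Lemma 3:** *From a delivery problem $\mathcal P$ with $m$ messages one can construct a delivery problem $\mathcal P'$ with two messages such that*

$$d(\mathcal P')\le d(\mathcal P)\le(7m+1)\,d(\mathcal P').$$

*Proof:* The new messages $W,W'$ each have rate $K$. For each $i$ introduce five signals of rate $k_i$:

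1) $W_i$, computed from $W$ and delivered to the input node $a_i$ of the old network;
2) $W_i'$, computed from $W'$;
3) $B_i$, computed from $(W_i,W_i')$;
4) $O_i$, computed from $(B_i,W_i')$;
5) $O_i'$, computed from $(B_i,U_i)$.

The message $W$ is wanted from $O_1,\dots,O_m$, and $W'$ is wanted from $O_1',\dots,O_m'$.

Given a code for $\mathcal P$, cut $W$ and $W'$ into pieces $W_i$ and $W_i'$. Put $B_i=W_i\oplus W_i'$ and $O_i=B_i\oplus W_i'$, and form $O_i'$ by adding the decoded value of $W_i$ to $B_i$. The loss is unchanged.

Conversely, take a code for $\mathcal P'$ with loss $\delta$, and let $(W,W')$ be uniform on the correctly decoded pairs. Then $H(W\mid W')$ and $H(W'\mid W)$ are at least $K-\delta$, and $I(W;W')\le\delta$.

The $O_i$ have total rate $K$ and determine $W$. Hence $H(O_i)\ge k_i-\delta$ and $H(O_i\mid W)\le\delta$. Since $O_i$ is a function of $(W_i,W')$,

$$I(O_i;W\mid W_i)\le I(W';W)\le\delta.$$

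Thus $H(O_i\mid W_i)\le2\delta$, and so $H(W_i\mid O_i)\le3\delta$. As $O_i'$ is a function of $(W_i',W)$, the same argument gives $H(W_i'\mid O_i')\le3\delta$. Consequently,

$$H(W_i,W_i'\mid U_i)\le H(B_i)+H(W_i'\mid B_i,U_i)+H(W_i\mid B_i,W_i')\le k_i+6\delta.$$

The signals $W_1',\dots,W_m'$ together with $W$ determine $W'$. Therefore

$$H(W_i'\mid W_i,U_i)\ge H(W_i'\mid W)\ge k_i-\delta,$$

and subtraction gives $H(W_i\mid U_i)\le7\delta$. Likewise $W_1,\dots,W_m$ together with $W'$ determine $W$, so $H(W_1,\dots,W_m)\ge K-\delta$. Now apply (1). ∎

It remains to supply undecidable delivery problems. Finite-valued random variables $\xi_1,\dots,\xi_n$ have an *entropy function* $S\mapsto H(\xi_i:i\in S)$ on the subsets of $[n]=\{1,\dots,n\}$. Let $\Gamma_n$ be the closure of the set of these functions, and let $\Delta(h)$ be the distance from a function $h$ to $\Gamma_n$ in the maximum norm. We use two known facts.

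1) The set $\Gamma_n$ is a convex cone (Zhang and Yeung¹³).
2) No algorithm decides, given $n$ and a nonnegative integer-valued function $h$ on the subsets of $[n]$, whether $h\in\Gamma_n$ (Yashfe¹⁴).

The next construction follows Chan and Grant,¹⁵ together with Dougherty and Zeger's device¹⁶ for making each message wanted at one node only.

**Lemma 4:** *Let $h$ be integer-valued, with $h(\emptyset)=0$, $g=h([n])>0$, and $0\le h(S)\le g$ for all $S$. One can construct a delivery problem $\mathcal P_h$ such that*

$$\frac{\Delta(h)}{3n}\le d(\mathcal P_h)\le2^{n+2}\Delta(h).$$

*Proof:* Let $S$ range over the nonempty subsets of $[n]$, and write $i$ for $\{i\}$. Take a message $A$ of rate $g$ and, for each $S$ and $i\in S$, a message $R_{iS}$ of rate $h(i)$. Introduce the signals

1) $X_S$, of rate $h(S)$, computed from $A$;
2) $Y_S$, of rate $g-h(S)$, computed from $A$;
3) $B_{iS}$, of rate $h(i)$, computed from $(X_i,R_{iS})$.

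The message $R_{iS}$ is wanted from $(B_{iS},X_S)$.

Let $L_1,\dots,L_q$ be a list of all tuples of the two forms

$$\big((X_i)_{i\in S},\,Y_S\big),\qquad \big(B_{iS},\,R_{iS},\,Y_i\big).$$

Take further messages $A_1,\dots,A_q$ of rate $g$, and a signal $D$ of rate $g$ computed from $(A,A_1,\dots,A_q)$. The message $A$ is wanted from $(D,A_1,\dots,A_q)$. The message $A_j$ is wanted from $D$, $L_j$ and the $A_l$ with $l\ne j$.

For the lower bound, take a code with loss $\delta$ and make the messages uniform on the correctly decoded tuples. Any collection of messages, conditioned on all the others, has entropy at least its total rate less $\delta$.

Given $L_j$, the signal $D$ and the $A_l$ with $l\neq j$ determine first $A_j$ and then $A$. Hence $H(A,A_1,\dots,A_q\mid L_j)\le qg$. On the other hand, $H(A_1,\dots,A_q\mid A,L_j)\ge qg-\delta$. Therefore

$$H(A\mid L_j)\le\delta.\tag{7}$$

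Applied to a tuple of the first form, (7) gives

$$H(X_i:i\in S)\ge H(A)-H(Y_S)-\delta\ge h(S)-2\delta.\tag{8}$$

Now fix $i\in S$, and write $B=B_{iS}$ and $R=R_{iS}$. Applied to a tuple of the second form, (7) gives

$$H(B\mid R)\ge H(A\mid R)-H(Y_i)-\delta\ge h(i)-2\delta.$$

Since $B$ is a function of $(X_i,R)$, it follows that $H(X_i\mid B,R)\le2\delta$. Since $(B,X_S)$ determines $R$,

$$H(X_i,R\mid X_S)\le H(B)+2\delta\le h(i)+2\delta.$$

But $H(R\mid X_i,X_S)\ge H(R\mid A)\ge h(i)-\delta$. Thus $H(X_i\mid X_S)\le3\delta$, and

$$H(X_i:i\in S)\le h(S)+3n\delta.\tag{9}$$

The normalized entropy function of $X_1,\dots,X_n$ lies in the cone $\Gamma_n$. So (8) and (9) give $\Delta(h)\le3n\delta$.

For the upper bound, let $\varepsilon>\Delta(h)$. Choose $\xi_1,\dots,\xi_n$ with rational joint probabilities whose entropy function is at distance less than $\varepsilon$ from $h$. Let $N$ be a large multiple of the denominators, and let $\mathcal T$ be the set of sequences of length $N$ having exactly this joint empirical distribution.

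The usual multinomial estimates give $2^{(g-\varepsilon)N}\le|\mathcal T|\le 2^{(g+\varepsilon)N}$. They also show that the projection of $\mathcal T$ on the components in $S$ has at most $2^{(h(S)+\varepsilon)N}$ elements, and that each fiber of this projection has at most $2^{(g-h(S)+2\varepsilon)N}$ elements.

Let $A$ be a binary name for an element of $\mathcal T$, let $X_S$ name its projection, and let $Y_S$ name its position in the fiber. There are $2^{n+1}-1$ names, and each exceeds its allotted length by at most $2\varepsilon N+1$ bits. Keep only those elements of $\mathcal T$ on which the excess bits take their most frequent joint value. These bits then need not be sent, and for large $N$ at least $2^{(g-2^{n+2}\varepsilon)N}$ elements remain.

Put $B_{iS}=X_i\oplus R_{iS}$ and $D=A\oplus A_1\oplus\dots\oplus A_q$. On the remaining elements, $X_S$ determines $X_i$ for $i\in S$, and every $L_j$ determines $A$. So all outputs are correct, whatever the values of the other messages. The loss is at most $2^{n+2}\varepsilon$. ∎

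We can now prove Theorem 1. For an integer-valued $h$ that fails the hypotheses of Lemma 4, membership in $\Gamma_n$ is immediate: it holds only if $h=0$. For any other $h$, construct $\mathcal P_h$, with $m$ messages, reduce it to two messages by Lemma 3, and form the augmented network. This network has the form stated in the theorem, and Lemmas 2–4 give

$$\frac{\Delta(h)}{39\,n\,(7m+1)}\le V-C_0\le2^{n+2}\Delta(h).\tag{10}$$

Hence $C_0=V$ if and only if $h\in\Gamma_n$. By Yashfe's theorem this is undecidable, and Theorem 1 is proved.

The theorem concerns exact equality. It does not assert that $C_0$ cannot be approximated, and it leaves open the computability of the zero-error capacity of a single channel. By (10), however, any method of approximating $C_0$ for these networks would also estimate the distance to $\Gamma_n$, up to the displayed factors.

We turn finally to Theorem 3. If every node lies on every path from $s$ to $t$, the nodes form a chain and every branch joins consecutive nodes. Decoding at each node achieves the least zero-error capacity of the bundles between them. Each bundle is a cut-set, so $C_0=V^*$.

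Otherwise there are two paths from $s$ to $t$, say $\Pi$ and $\Pi'$, and a node $a$ on $\Pi$ but not on $\Pi'$. Take the last common node before $a$ and the first common node after it. By acyclicity, the part of $\Pi'$ between them is a detour around $a$ whose interior misses $\Pi$.

We use Alon's result⁴ in the following form. For every $\eta>0$ there is a graph $G$ on some number $n\ge2$ of vertices such that both $G$ and its complement $\bar G$ have Shannon capacity at most $n^\eta$. That is, for every $N$, independent sets in their $N$th strong powers have size at most $\beta=n^{\eta N}$.

The *clique channel* of a graph takes a vertex as input and may output any clique containing it. Assign channels as follows.

1) The branch of $\Pi$ entering $a$ is the clique channel of $G$.
2) The first branch of the detour is the clique channel of $\bar G$.
3) The other branches of $\Pi$ and of the detour are noiseless, with $n$ letters.
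4) Every remaining branch has a single letter and carries nothing.

Every cut-set has among its forward branches either a noiseless branch with $n$ letters or both clique channels. In the latter case the same vertex can be sent over both, and it is recovered because a clique of $G$ and a clique of $\bar G$ share at most one vertex. Hence $V^*\ge\log n$.

Now take a zero-error code of length $N$ with $\mu$ messages. The inputs to both clique channels are functions of the message. What $t$ receives is determined by the word $z$ sent by $a$ and the output of the $\bar G$ channel. Let $S_z$ be the set of messages for which $z$ is possible. The $\bar G$ channel must distinguish all members of $S_z$, so $|S_z|\le\beta$.

Call two messages *close* if their input words on the $G$ channel are equal or adjacent in every position. In particular, a message is close to itself. A set containing no two distinct close messages has size at most $\beta$.

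We claim that any set of $\nu$ messages contains at least

$$\nu^{\ell}\beta^{-\ell(\ell-1)/2}\tag{11}$$

ordered $\ell$-tuples of pairwise close messages, repetitions being allowed. This is clear for $\ell=1$. For larger $\ell$, let $c(x)$ be the number of members of the set that are close to $x$. By Turán's theorem, the average of $c(x)$ is at least $\nu/\beta$. By induction, at least $c(x)^{\ell-1}\beta^{-(\ell-1)(\ell-2)/2}$ tuples begin with $x$. Summing over $x$ and using convexity gives (11).

The input words of pairwise close messages form a clique in each position, so they have a common possible output. Each such tuple therefore lies within one of the $n^N$ sets $S_z$. It follows that

$$\mu^\ell\beta^{-\ell(\ell-1)/2}\le n^N\beta^\ell,$$

and hence

$$C_0\le\left(\frac1\ell+\frac{(\ell+1)\eta}{2}\right)\log n.$$

Choosing first $\ell\ge2/\varepsilon$ and then $\eta\le\varepsilon/(\ell+1)$ gives $C_0\le\varepsilon V^*$. This proves Theorem 3.

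---

¹ C. E. Shannon, "The zero error capacity of a noisy channel," *IRE Trans. Inform. Theory*, vol. 2, 1956.

² P. Elias, A. Feinstein and C. E. Shannon, "A note on the maximum flow through a network," *IRE Trans. Inform. Theory*, vol. 2, 1956. See also L. R. Ford, Jr. and D. R. Fulkerson, "Maximal flow through a network," *Canad. J. Math.*, vol. 8, 1956.

³ R. Koetter, M. Effros and M. Médard, "A theory of network equivalence, Parts I and II," arXiv:1007.1033.

⁴ W. Haemers, "On some problems of Lovász concerning the Shannon capacity of a graph," *IEEE Trans. Inform. Theory*, vol. 25, 1979; N. Alon, "The Shannon capacity of a union," *Combinatorica*, vol. 18, 1998.

⁵ J. Wullschleger, "Zero-error communication over networks," arXiv:cs/0407004.

⁶ Y. Chen and N. Devroye, "Zero-error relaying for primitive relay channels," *IEEE Trans. Inform. Theory*, vol. 63, 2017.

⁷ S. Kim, T. Ho, M. Effros and A. S. Avestimehr, "Network error correction with unequal link capacities," *IEEE Trans. Inform. Theory*, vol. 57, 2011. See also A. Ravagnani and F. R. Kschischang, "Adversarial network coding," arXiv:1706.05468.

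⁸ W. Huang, T. Ho, M. Langberg and J. Kliewer, "Single-unicast secure network coding and network error correction are as hard as multiple-unicast network coding," *IEEE Trans. Inform. Theory*, vol. 64, 2018.

⁹ C. T. Li, "Undecidability of network coding, conditional information inequalities, and conditional independence implication," *IEEE Trans. Inform. Theory*, vol. 69, 2023. See also L. Kühne and G. Yashfe, "On entropic and almost multilinear representability of matroids," arXiv preprint, 2022.

¹⁰ P. Elias, "Zero error capacity under list decoding," *IEEE Trans. Inform. Theory*, vol. 34, 1988.

¹¹ A. Orlitsky, "Worst-case interactive communication I: Two messages are almost optimal," *IEEE Trans. Inform. Theory*, vol. 36, 1990.

¹² S. Kamath, V. Anantharam, D. Tse and C.-C. Wang, "The two-unicast problem," *IEEE Trans. Inform. Theory*, vol. 64, 2018.

¹³ Z. Zhang and R. W. Yeung, "A non-Shannon-type conditional inequality of information quantities," *IEEE Trans. Inform. Theory*, vol. 43, 1997.

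¹⁴ G. Yashfe, "On the recognition problem for limits of entropy functions," arXiv preprint, 2025.

¹⁵ T. Chan and A. Grant, "Dualities between entropy functions and network codes," *IEEE Trans. Inform. Theory*, vol. 54, 2008.

¹⁶ R. Dougherty and K. Zeger, "Nonreversibility and equivalent constructions of multiple-unicast networks," *IEEE Trans. Inform. Theory*, vol. 52, 2006.
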